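\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ex}{\mathsf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title[Tensor recovery by semidefinite representable functions]
{On the recovery of symmetric orthogonally decomposable tensors by semidefinite representable convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low rank tensors are often recovered from linear measurements by minimizing a convex function, such as a Schatten-type norm, which can be expressed by a semidefinite program. We prove a lower bound for all such functions, with no invariance or complexity-theoretic assumption. Let $D\ge3$ be fixed, $n$ large and $r\le n/2$. Suppose that the function is chosen before the measurements and that its sublevel sets have semidefinite lifts of size $R$, where $n\le R\le\exp(n^{1/3})$. Then it needs at least $c_D\,rn^{D/2}/(\log R)^{\max(D-2,D/2)}$ Gaussian measurements to recover a random symmetric orthogonally decomposable tensor of order $D$, dimension $n$ and rank $r$. For even $D$ and polynomial size, the square unfolding attains this bound up to the logarithmic factor. We also show that lifts of polynomial size cannot approximate the tensor nuclear norm within a factor $n^{(D-2)/4-\varepsilon}$, for fixed $\varepsilon>0$ and large $n$. The main tool is an inequality for the negative part of a matrix valued polynomial under Gaussian noise.
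\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Symmetric tensors of low rank arise as moments of latent variable models, and in many of these models a whitening step makes them orthogonally decomposable ({\em odeco}) \cite{AGHKT}. Such a tensor of order $D$, dimension $n$ and rank $r$ has $n^D$ entries but at most $rn$ parameters. By analogy with matrices, one hopes to recover it from about $rn$ linear measurements $y=\mathcal A(\Xc)$ by solving
\begin{equation}\label{prog}
\min_{Z\in\Eb}\ F(Z)\qquad\text{subject to}\qquad\mathcal A(Z)=y,
\end{equation}
where $F$ is a well chosen convex function on a space of tensors $\Eb$.

For Gaussian measurements, the success of \eqref{prog} is governed by the subdifferential of $F$ at $\Xc$ \cite{CRPW,ALMT}. This led Chr\'etien and Wei \cite{CW} to study, in the spirit of Lewis \cite{Lewis}, the subdifferential of Schatten-type norms and other convex functions of the spectrum at symmetric and {\em odeco} tensors. Other choices of $F$ have been examined as well. Mu, Huang, Wright and Goldfarb \cite{MHWG} showed that the sum of the nuclear norms of the flattenings may need of the order of $rn^{D-1}$ measurements, whereas the nuclear norm of the most balanced (``square'') unfolding needs $O(rn^{\lceil D/2\rceil})$. Relaxations based on sums of squares are studied in \cite{RS,BM}. The tensor nuclear norm of \cite{YZ} gives rates linear in $n$ for third order tensors of bounded rank \cite{RYC}, but it is NP-hard to compute \cite{FL}. The tractable functions in this list can all be expressed by semidefinite programs of polynomial size. Can a better function of this kind close the gap between $n^{D/2}$ and $n$?

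The published evidence against this is either restricted or conditional. The bounds of \cite{OJFEH,MHWG} concern combinations of given norms. Lower bounds for random tensors are known for the sum of squares hierarchy \cite{HKPRSS,PR}, which is closely related to semidefinite programs that respect the symmetries of the problem \cite{FSP}. Gaussian widths of lifts with small blocks are studied in \cite{SP}. Conjectures on low degree polynomials predict the same barrier for all efficient algorithms \cite{KWB,THZ}. For unrestricted semidefinite programs, Lee, Raghavendra and Steurer \cite{LRS} proved lower bounds in the worst case, which were applied to tensor optimization in \cite{HNW}. Compressed sensing, however, calls for a bound on {\em random} objectives. Such bounds were obtained for linear programs and constraint satisfaction problems by Brown-Cohen and Raghavendra \cite{BR}, building on \cite{KMR}.

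The purpose of this paper is to answer the question for all semidefinite programs. Set
\[
\gamma=\max(D-2,\,D/2),
\]
so that $\gamma=3/2$ for $D=3$ and $\gamma=D-2$ for $D\ge4$. The semidefinite size of a function and the statistical dimension $\delta(F,\Xc)$ are recalled in Section \ref{basics}.

\begin{theo}\label{main}
For every $D\ge3$ there are $c_D>0$ and $n_D$ with the following property. Let $n\ge n_D$, $1\le r\le n/2$ and $\alpha_1,\ldots,\alpha_r>0$. Let $R\ge n$ be an integer such that $\log R\le n^{1/3}$ if $D=3$, and $\log R\le n^{1/2}$ if $D\ge4$. Let $\Eb$ be a subspace of $(\Rb^n)^{\otimes D}$ containing the symmetric tensors. Let $F:\Eb\to\Rb\cup\{+\infty\}$ be a convex function of semidefinite size at most $R$, finite at all the tensors
\begin{equation}\label{odeco}
\Xc=\sum_{i=1}^r\alpha_i\,u_i^{\otimes D},\qquad u_1,\ldots,u_r\ \text{orthonormal}.
\end{equation}
If the family $(u_1,\ldots,u_r)$ is drawn uniformly at random, then with probability at least $1-1/R$,
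\begin{equation}\label{mainbound}
\delta(F,\Xc)\ \ge\ m_0:=c_D\,\frac{r\,n^{D/2}}{(\log R)^{\gamma}} .
\end{equation}
For each such $\Xc$, the probability that $\Xc$ is the unique solution of \eqref{prog} with $m\le m_0/2$ independent standard Gaussian measurements is at most $4e^{-m_0/64}$.
\end{theo}

The function $F$ need not be a norm, a function of the spectrum, or invariant under any group. It may depend on $r$ and on the $\alpha_i$, but not on $\mathcal A$. For even $D$, the nuclear norm of the square unfolding has size $2n^{D/2}$ and succeeds with $O(rn^{D/2})$ measurements \cite{MHWG}. It is therefore optimal, up to a factor $O((\log n)^{D-2})$, among all functions of polynomial size. At the other end of the range, recovery from $O(rn)$ measurements requires size $\exp(\Omega(n^{1/2}))$ if $D\ge4$ and $\exp(\Omega(n^{1/3}))$ if $D=3$.

The proof finds, in a sublevel set of $F$, a point which is well correlated with a given Gaussian tensor. The candidate comes from the pseudo-calibration method of Barak, Hopkins, Kelner, Kothari, Moitra and Potechin \cite{BHKKMP}. The hard step in that method is to show that a certain random matrix is positive semidefinite. This is usually done through a detailed analysis of its entries, which is not available here because the semidefinite program is arbitrary. We show instead that its negative part decreases geometrically when noise is added in small steps. The comparison of positive matrix valued functions with squares of low degree polynomials goes back to \cite{LRS}. What is new, as far as we know, is to alternate noise with the inequality $0\preceq W-W^2\preceq I/4$, which gives exponential accuracy at polynomial degree. The outcome, Theorem \ref{general}, is not specific to tensors. It turns moment estimates of the kind used in low degree calculations into lower bounds for semidefinite lifts, in the direction conjectured in \cite{HKPRSS} for sums of squares.

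Section \ref{basics} collects definitions and known results. Section \ref{further} contains the inequality for negative parts, and Section \ref{lifts} applies it to convex sets with a small lift. In Section \ref{appli} we prove Theorem \ref{main} and draw consequences for the tensor nuclear norm and for sparse matrices of rank one.

\subsection{Notations}
\subsubsection{Tensors and matrices}
The space $(\Rb^n)^{\otimes D}$ carries the usual scalar product, so that $\langle x^{\otimes D},x'^{\otimes D}\rangle=\langle x,x'\rangle^D$. Its subspace of symmetric tensors is $\Sb_n$. Euclidean and Frobenius norms are written $|\cdot|$. We denote by $\mathcal S^R$ the real symmetric $R\times R$ matrices and by $\mathcal S^R_+$ the positive semidefinite ones. The decomposition of $M\in\mathcal S^R$ into positive and negative parts is $M=M_+-M_-$.

\subsubsection{Random variables}
Throughout, $\Eb$ is a Euclidean space, $G$ is a standard Gaussian vector in $\Eb$, and $\Ex$ denotes expectation. For a scalar, vector or matrix valued function $M$ on $\Eb$ we put $\|M\|_p=(\Ex|M(G)|^p)^{1/p}$. For $M,W:\Eb\to\mathcal S^R$ we put
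\[
\pair{W}{M}=\Ex\tr\big(W(G)M(G)\big).
\]
The letters $c,C$ denote positive constants which depend at most on $D$.

\section{Basics on lifts, descent cones and Gaussian noise}\label{basics}

\subsection{Semidefinite lifts}
We use the standard notion of lift; see \cite{GPT}.

\begin{defi}
A set $K\subset\Eb$ has a {\em lift of size $R$} if $K=\pi(\Lc\cap\mathcal S^R_+)$ for an affine subspace $\Lc\subset\mathcal S^R$ and an affine map $\pi:\mathcal S^R\to\Eb$. A convex function $F$ has {\em semidefinite size at most $R$} if each nonempty set $\{F\le t\}$, $t\in\Rb$, has a lift of size $R$.
\end{defi}

No bound is imposed on the coefficients of $\Lc$ and $\pi$. Several matrix or scalar inequalities can be merged into one block diagonal inequality. If the epigraph of $F$ has a lift of size $R$, then so do its sublevel sets. For instance, the Schatten-$(p,q)$ norms of \cite{CW} have size polynomial in $n^D$ for fixed integers $p,q$; see \cite[Lecture 4]{BN}.

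\subsection{Descent cones and subdifferentials}
If $F$ is convex and finite at $\Xc$, its descent cone at $\Xc$ is the convex cone
\[
\Dc(F,\Xc)=\{H\in\Eb\mid F(\Xc+tH)\le F(\Xc)\ \text{for some }t>0\}.
\]
Its statistical dimension is
\[
\delta(F,\Xc)=\Ex\Big(\sup_{H\in\Dc(F,\Xc),\ |H|\le1}\langle G,H\rangle\Big)^2 .
\]
When $F$ is finite and $0\notin\partial F(\Xc)$, this is the mean squared distance from $G$ to the cone generated by $\partial F(\Xc)$ \cite{ALMT}. Thus \eqref{mainbound} says that the subdifferential is small. By the Cauchy--Schwarz inequality, every square integrable map $H:\Eb\to\Dc(F,\Xc)$ satisfies
\begin{equation}\label{cs}
\Ex\langle G,H(G)\rangle\le\sqrt{\delta(F,\Xc)}\ \|H\|_2 .
\end{equation}

The tensor $\Xc$ is the unique solution of \eqref{prog} exactly when $\ker\mathcal A\cap\Dc(F,\Xc)=\{0\}$. The following result is due to \cite{ALMT}; we quote the form given in \cite[Section 3]{MHWG}.

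\begin{theo}\label{almt}
Let $\mathcal A:\Eb\to\Rb^m$ be standard Gaussian and let $m\le\delta=\delta(F,\Xc)$. The probability that $\ker\mathcal A\cap\Dc(F,\Xc)=\{0\}$ is at most $4\exp\big(-(\delta-m)^2/(16\delta)\big)$.
\end{theo}

\subsection{Gaussian noise}
The facts below can be found in \cite{Janson}. Every square integrable function on $\Eb$ has an orthogonal expansion $M=\sum_{j\ge0}M_j$, where $M_j$ is a combination of Hermite polynomials of degree $j$. For $0\le\rho\le1$, the noise operator
\[
(T_\rho M)(g)=\Ex\,M\big(\rho g+\sqrt{1-\rho^2}\,G\big)
\]
is self-adjoint and satisfies $T_\rho M=\sum_j\rho^jM_j$. Nelson's inequality states that $\|T_\rho M\|_q\le\|M\|_2$ for $q\ge2$ and $\rho=(q-1)^{-1/2}$. It holds for matrix valued $M$ too, because $|T_\rho M|\le T_\rho|M|$. Consequently
\begin{equation}\label{hyper}
\|M\|_q\le(q-1)^{j/2}\|M\|_2\qquad\text{if $M$ is a polynomial of degree at most $j$.}
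\end{equation}

Let $h_j$ be the monic Hermite polynomial of degree $j$. For unit vectors $Z,Z'\in\Eb$, the function $h_j(\langle\cdot,Z\rangle)$ has pure Hermite degree $j$, and
\begin{equation}\label{herm}
\Ex\,h_j(\langle G,Z\rangle)\,h_j(\langle G,Z'\rangle)=j!\,\langle Z,Z'\rangle^j .
\end{equation}
The law of $G+tZ$ has density $\sum_jt^jh_j(\langle\cdot,Z\rangle)/j!$ with respect to the law of $G$. Hence, for every polynomial $p$ of degree at most $k$,
\begin{equation}\label{shift}
\Ex\Big[p(G)\sum_{j=0}^k\frac{t^j}{j!}\,h_j(\langle G,Z\rangle)\Big]=\Ex\,p(G+tZ).
\end{equation}

\section{Further results on matrix valued polynomials}\label{further}

In this section we show that a matrix valued polynomial which is nonnegative on squares of low degree becomes almost positive semidefinite under noise.

\begin{defi}
Let $d\ge1$. A polynomial $M:\Eb\to\mathcal S^R$ of degree at most $2d$ is {\em $d$-positive} if $\pair{V^2}{M}\ge0$ for every polynomial $V:\Eb\to\mathcal S^R$ of degree at most $d$. We put
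\[
N(M)=\Ex\tr M(G)_-,\qquad
\Gamma(M)=\|M_0\|_2+\sum_{j=1}^{2d}\Big(\frac{14\,d}{j}\Big)^{j/2}\|M_j\|_2 .
\]
\end{defi}

Clearly $\Gamma(T_\rho M)\le\Gamma(M)$. If $M$ is $d$-positive, so is $T_\rho M$. Indeed, with $G'$ an independent copy of $G$,
\[
\pair{V^2}{T_\rho M}=\Ex\tr\Big(V\big(\rho G+\sqrt{1-\rho^2}\,G'\big)^2M(G)\Big),
\]
and the expectation in $G$ is nonnegative for each value of $G'$.

\subsection{One step of noise}

\begin{lemm}\label{step}
If $M:\Eb\to\mathcal S^R$ is $d$-positive and $0<\rho<1$, then
\[
N(T_\rho M)\le\tfrac14\,N(M)+2R\,\rho^{d/2}\,\Gamma(M).
\]
\end{lemm}

\begin{proof}
Let $\Pi(g)$ be the orthogonal projection onto the sum of the negative eigenspaces of $(T_\rho M)(g)$, and let $W=T_\rho\Pi$. Then $0\preceq W\preceq I$ everywhere, so that
\[
0\preceq W-W^2\preceq\tfrac14 I .
\]
Since $T_\rho$ is self-adjoint,
\begin{equation}\label{split}
N(T_\rho M)=-\pair{W}{M}=-\pair{W-W^2}{M}-\pair{W^2}{M}\le\tfrac14N(M)-\pair{W^2}{M}.
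\end{equation}
Let $V=\sum_{j\le d}W_j$ and $\Delta=V^2-W^2$. As $M$ is $d$-positive,
\begin{equation}\label{defect}
-\pair{W^2}{M}\le\pair{\Delta}{M}=\sum_{j=0}^{2d}\pair{\Delta}{M_j}.
\end{equation}

We have $|\Pi|\le\sqrt R$ and $|W|\le\sqrt R$ everywhere. Hence $\|V\|_2\le\sqrt R$ and $\|V-W\|_2\le\rho^d\sqrt R$. The identity $\Delta=V(V-W)+(V-W)W$ and the bound \eqref{hyper} with $q=4$ give, respectively,
\[
\|\Delta\|_1\le2R\rho^d,\qquad\|\Delta\|_2\le\|V\|_4^2+\|W\|_4^2\le2R\,3^d .
\]
Since $M_0$ is constant, $\pair{\Delta}{M_0}\le2R\rho^d\|M_0\|_2$. For $1\le j\le2d$, let $q=8d/j\ge4$ and let $q'$ be the conjugate exponent. H\"older's inequality gives
\[
\|\Delta\|_{q'}\le\|\Delta\|_1^{1-2/q}\,\|\Delta\|_2^{2/q}\le2R\,\rho^{d/2}\,3^{j/4}.
\]
Using \eqref{hyper} again, and $8\sqrt3<14$, we obtain
\[
\pair{\Delta}{M_j}\le\|\Delta\|_{q'}\|M_j\|_q\le2R\,\rho^{d/2}\Big(\frac{14\,d}{j}\Big)^{j/2}\|M_j\|_2 .
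\]
It remains to insert these bounds into \eqref{defect} and \eqref{split}.
\end{proof}

\subsection{Iteration}

\begin{theo}\label{noise}
Let $s\ge1$ be an integer, let $d=4s^2$, and let $M:\Eb\to\mathcal S^R$ be $d$-positive. Then
\[
N(T_{1/2}M)\le4^{1-s}R\;\Gamma(M).
\]
\end{theo}

\begin{proof}
Take $\rho=2^{-1/s}$, so that $T_\rho^s=T_{1/2}$ and $\rho^{d/2}=4^{-s}$. Apply Lemma \ref{step} successively to $M,T_\rho M,\ldots,T_\rho^{s-1}M$. This yields
\[
N(T_{1/2}M)\le4^{-s}N(M)+\tfrac43\cdot2R\,4^{-s}\,\Gamma(M).
\]
Finally $N(M)\le\sqrt R\,\|M\|_2\le R\,\Gamma(M)$.
\end{proof}

Notice that the dimension of $\Eb$ does not appear in this estimate.

\section{Convex sets with a small lift}\label{lifts}

We now show that a set with a small lift, which contains many nearly orthogonal unit vectors, also contains short vectors that are well correlated with $G$.

\begin{theo}\label{general}
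Let $K\subset\Eb$ have a lift of size $R$, and let $s\ge16\log(R+1)$ be an integer. Let $\nu$ be a probability measure on the unit sphere of $\Eb$ with $\nu(K)=1$. Assume that, for some $\omega>0$, two independent samples $Z,Z'$ of $\nu$ satisfy
\begin{equation}\label{overlap}
\big(\Ex|\langle Z,Z'\rangle|^j\big)^{1/j}\le\omega\,(j/s)^2\qquad\text{for all integers } s\le j\le9s^2 .
\end{equation}
Put $\lambda=1/(500\sqrt\omega)$. Then there are measurable maps $P:\Eb\to K$ and $\theta:\Eb\to(0,\infty)$ such that
\begin{enumerate}
\item[(i)] $\|\theta\|_2\le2$,
\item[(ii)] $\|\theta P\|_2\le\lambda^{-1}+5e^{-s/4}$,
\item[(iii)] $\Ex\,\theta(G)\langle G,P(G)\rangle\ge\lambda-1$.
\end{enumerate}
\end{theo}

\begin{proof}
{\em Step 1: normalization of the lift.}
Write $K=\pi(\Lc\cap\mathcal S_+^{R'})$ with $R'=R+1$, where we have appended a diagonal entry which is equal to $1$ on $\Lc$. For $Z\in K$, let $B(Z)$ be the element of least norm in $\Lc\cap\mathcal S^{R'}_+\cap\pi^{-1}(Z)$. The map $B$ is semialgebraic, hence Borel. It is bounded on some Borel set $\Omega\subset K$ of unit vectors with $\nu(\Omega)\ge1/2$. From now on $\nu$ denotes the measure conditioned on $\Omega$.

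Conditioning multiplies the moments $m_j=\Ex|\langle Z,Z'\rangle|^j$ by at most $4$. By \eqref{overlap} and the monotonicity of $j\mapsto m_j^{1/j}$, we now have $m_j^{1/j}\le2\omega\max(1,j/s)^2$ for $1\le j\le9s^2$. Let $\beta=2e\omega\lambda^2<2.2\cdot10^{-5}$. Since $j!\ge(j/e)^j$,
\begin{equation}\label{aj}
a_j:=\frac{\lambda^{2j}m_j}{j!}\le\Big(\frac{\beta}{j}\,\max(1,j/s)^2\Big)^j\le4^{-j}\qquad(1\le j\le9s^2).
\end{equation}
We also set $a_0=1$.

Next we rescale the lift, in the spirit of \cite{BDP}. Let $\mathcal Q$ be the closed convex hull of $B(\Omega)$. It is a compact subset of $\Lc\cap\mathcal S^{R'}_+$. Regard its elements as operators on the sum $\mathcal H$ of their ranges. An average of finitely many of them is positive definite on $\mathcal H$. Let $\bar B\in\mathcal Q$ have the largest determinant on $\mathcal H$. Differentiating $\log\det((1-t)\bar B+tB)$ at $t=0$ shows that $\tr(\bar B^{-1}B)\le\dim\mathcal H\le R'$ for all $B\in\mathcal Q$. Thus the matrices
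\[
\widehat B(Z)=\bar B^{-1/2}B(Z)\bar B^{-1/2},\qquad Z\in\Omega,
\]
satisfy $\widehat B(Z)\succeq0$ and $|\widehat B(Z)|\le R'$. The point $\bar Z=\pi(\bar B)$ lies in the closed convex hull of $\Omega$, so $|\bar Z|\le1$.

\smallskip
{\em Step 2: a $d$-positive polynomial.}
Let $d=4s^2$ and
\[
\ell_t(g,Z)=\sum_{j=0}^{2d}\frac{t^j}{j!}\,h_j(\langle g,Z\rangle),\qquad
M(g)=\int\ell_{2\lambda}(g,Z)\,\widehat B(Z)\,d\nu(Z).
\]
If $V$ is a symmetric matrix valued polynomial of degree at most $d$, then \eqref{shift} gives
\[
\pair{V^2}{M}=\int\Ex\tr\big(V(G+2\lambda Z)^2\,\widehat B(Z)\big)\,d\nu(Z)\ \ge\ 0 .
\]
So $M$ is $d$-positive. By \eqref{herm},
\[
\|M_j\|_2^2=\frac{(2\lambda)^{2j}}{j!}\iint\langle Z,Z'\rangle^j\,\tr\big(\widehat B(Z)\widehat B(Z')\big)\,d\nu(Z)\,d\nu(Z')\le R'^2\,4^ja_j .
\]
We have $4\cdot14d=224s^2$ and $224\beta<10^{-2}$. The first inequality in \eqref{aj} therefore yields
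\begin{equation}\label{gam}
\Gamma(M)\le R'\Big(1+\sum_{j=1}^{s}\Big(\frac{s}{10j}\Big)^j+\sum_{j>s}10^{-j}\Big)\le2R'e^{s/10}.
\end{equation}

\smallskip
{\em Step 3: a feasible point.}
Observe that
\[
(T_{1/2}M)(g)=\int\ell_\lambda(g,Z)\,\widehat B(Z)\,d\nu(Z).
\]
Let $\eta_0(g)$ be the operator norm of the negative part of this matrix. Theorem \ref{noise} gives $\|\eta_0\|_1\le4^{1-s}R'\,\Gamma(M)$, and \eqref{hyper} gives $\|\eta_0\|_4\le\sum_j3^{j/2}2^{-j}\|M_j\|_2\le\Gamma(M)$. By H\"older's inequality, \eqref{gam} and $R'\le e^{s/16}$,
\[
\|\eta_0\|_2\le\|\eta_0\|_1^{1/3}\|\eta_0\|_4^{2/3}\le4\exp\Big(\frac s{12}+\frac s{10}-\frac{s\log4}{3}\Big)\le4e^{-s/4}.
\]
Put $\eta=\eta_0+e^{-s/4}$. Then $\|\eta\|_2\le5e^{-s/4}\le5/16$, and $T_{1/2}M+\eta I\succeq e^{-s/4}I$ everywhere. Undoing the rescaling, we get
\[
A(g):=\int\ell_\lambda(g,Z)\,B(Z)\,d\nu(Z)+\eta(g)\bar B\ \succeq\ e^{-s/4}\bar B .
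\]
The appended diagonal entry of $A(g)$ is
\[
\theta(g):=\int\ell_\lambda(g,Z)\,d\nu(Z)+\eta(g),
\]
which is therefore positive. The matrix $A(g)/\theta(g)$ is positive semidefinite. It is also a signed average of elements of $\Lc$ with total weight one, so it belongs to $\Lc$. Hence $P(g):=\pi(A(g)/\theta(g))$ belongs to $K$, and
\[
\theta(g)P(g)=\int\ell_\lambda(g,Z)\,Z\,d\nu(Z)+\eta(g)\bar Z .
\]

\smallskip
{\em Step 4: the three estimates.}
By \eqref{herm} and \eqref{aj}, and since $2d+1\le9s^2$,
\[
\|\theta-\eta\|_2^2\le\sum_{j=0}^{2d}a_j\le\frac43,\qquad
\|\theta P-\eta\bar Z\|_2^2\le\sum_{j=0}^{2d}\frac{\lambda^{2j}m_{j+1}}{j!}=\frac1{\lambda^2}\sum_{j=1}^{2d+1}j\,a_j\le\frac1{\lambda^2}.
\]
This proves (i) and (ii). By \eqref{shift}, $\Ex\,\ell_\lambda(G,Z)\langle G,Z\rangle=\lambda$ for every unit vector $Z$. Moreover $|\Ex\,\eta(G)\langle G,\bar Z\rangle|\le\|\eta\|_2\le1$. This proves (iii).
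\end{proof}

\section{Lower bounds for symmetric and {\em odeco} tensors}\label{appli}

\subsection{Symmetric tensors of rank one}
We first check \eqref{overlap}. The computation is the one behind the low degree analysis of spiked tensors \cite{KWB}.

\begin{lemm}\label{mom}
Let $D\ge3$ and $s\ge1$ be integers, and let $S$ be the unit sphere of a subspace of $\Rb^n$ of dimension at least $n/2$. Let $x\in S$ be random, with density at most $e^s$ with respect to the uniform probability. Then the law of $x^{\otimes D}$ satisfies \eqref{overlap} with
\begin{equation}\label{om}
\omega=e\,(18D)^{D/2}\,s^{\gamma}\,n^{-D/2}.
\end{equation}
\end{lemm}

\begin{proof}
Let $g$ be standard Gaussian in $\Rb^k$ and let $p\ge2$. Since $|g|$ and $g/|g|$ are independent,
\[
\Ex\big(|g_1|/|g|\big)^p=\Ex|g_1|^p\big/\,\Ex|g|^p\le(p/k)^{p/2}.
\]
So $\Ex|\langle x,x'\rangle|^{Dj}\le e^s(2Dj/n)^{Dj/2}$ for each fixed $x'\in S$. For $j\ge s$, the left hand side of \eqref{overlap} is thus at most
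\[
e\,(2Dj/n)^{D/2}=e\,(2D/n)^{D/2}\;s^2j^{D/2-2}\;(j/s)^2 .
\]
If $D=3$, then $s^2j^{D/2-2}\le s^{3/2}$ because $j\ge s$. If $D\ge4$, then $s^2j^{D/2-2}\le9^{D/2}s^{D-2}$ because $j\le9s^2$.
\end{proof}

\subsection{The {\em odeco} case}
We apply Theorem \ref{general} to each component of $\Xc$ separately, and add the resulting descent directions.

\begin{proof}[Proof of Theorem \ref{main}]
Let $s=\lceil32D\log R\rceil$, let $\omega$ be given by \eqref{om}, and let $\lambda=1/(500\sqrt\omega)$. The assumption on $R$ means that $(\log R)^\gamma\le n^{D/2-1}$. Therefore
\begin{equation}\label{lam}
n^{D/2}\ \ge\ \lambda^2\ \ge\ c\,\frac{n^{D/2}}{(\log R)^\gamma}\ \ge\ c\,n .
\end{equation}
We choose $n_D\ge2$ so that $\lambda\ge6$. Since $R\ge n$, we also have $5e^{-s/4}\le5n^{-8D}\le1/\lambda$.

For $i=1,\ldots,r$, let $S_i$ be the unit sphere of the orthogonal complement of $\{u_l\mid l\ne i\}$. This complement has dimension $n-r+1\ge n/2$. Let
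\[
K_i=\big\{Z\in\Eb\mid F\big(\Xc+\alpha_i(Z-u_i^{\otimes D})\big)\le F(\Xc)\big\},
\]
and let $p_i$ be the uniform probability of $\{x\in S_i\mid x^{\otimes D}\in K_i\}$. Given $(u_l)_{l\ne i}$, the vector $u_i$ is uniform on $S_i$, and $p_i$ is the conditional distribution function of $F(\Xc)$ evaluated at $F(\Xc)$. So the event $p_i<e^{-s}$ has probability at most $e^{-s}$. With probability at least $1-re^{-s}\ge1-1/R$, we thus have $p_i\ge e^{-s}$ for all $i$. Fix a family $(u_1,\ldots,u_r)$ with this property.

The set $K_i$ is an affine image of a sublevel set of $F$, so it has a lift of size $R$. Let $\nu_i$ be the law of $x^{\otimes D}$, where $x$ is uniform on $S_i$ and conditioned on $x^{\otimes D}\in K_i$. By Lemma \ref{mom}, Theorem \ref{general} applies to $K_i$ and $\nu_i$. It provides maps $P_i$ and $\theta_i$. Since $P_i(g)\in K_i$ and $\alpha_i>0$, we have $P_i(g)-u_i^{\otimes D}\in\Dc(F,\Xc)$. This cone is convex, so it contains
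\[
H(g)=\sum_{i=1}^r\theta_i(g)\big(P_i(g)-u_i^{\otimes D}\big).
\]
By (i), $\Ex\,\theta_i(G)\langle G,u_i^{\otimes D}\rangle\le2$. Together with (iii), this gives
\[
\Ex\langle G,H(G)\rangle\ge r(\lambda-3)\ge r\lambda/2 .
\]
The tensors $u_i^{\otimes D}$ are orthonormal. Hence (i), (ii) and \eqref{lam} give
\[
\|H\|_2\le\sum_{i=1}^r\|\theta_iP_i\|_2+\Big(\sum_{i=1}^r\|\theta_i\|_2^2\Big)^{1/2}\le\frac{2r}\lambda+2\sqrt r\le C\sqrt r .
\]
Now \eqref{cs} shows that $\delta(F,\Xc)\ge c\,r\lambda^2$, which is \eqref{mainbound}. The last assertion follows from Theorem \ref{almt}.
\end{proof}

\subsection{The nuclear norm}
Let $\mathcal B\subset\Sb_n$ be the convex hull of $\{\pm x^{\otimes D}\mid|x|=1\}$. This is the unit ball of the tensor nuclear norm on symmetric tensors \cite{FL}, not to be confused with the Schatten-$(1,1)$ norm of \cite{CW}.

\begin{theo}\label{nuc}
Let $D\ge3$, and let $K\subset\Sb_n$ have a lift of size $R\ge2$. If $\mathcal B\subset K\subset\kappa\mathcal B$ with $\kappa\ge1$, then
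\[
\kappa\ \ge\ c\,\frac{n^{(D-2)/4}}{(\log R)^{\gamma/2}} .
\]
\end{theo}

\begin{proof}
Let $s=\lceil16\log(R+1)\rceil$, and let $\nu$ be the law of $x^{\otimes D}$ for $x$ uniform on the unit sphere. By Lemma \ref{mom}, Theorem \ref{general} applies with $\lambda\ge c\,n^{D/4}(\log R)^{-\gamma/2}$. The spectral norm $\phi(g)=\max_{Z\in\mathcal B}\langle g,Z\rangle$ of a Gaussian tensor satisfies $\|\phi\|_2\le C\sqrt n$ \cite{TS}. By (i) and (iii),
\[
\lambda-1\le\Ex\,\theta(G)\langle G,P(G)\rangle\le\kappa\,\|\theta\|_2\|\phi\|_2\le C\kappa\sqrt n .
\]
As $\kappa\sqrt n\ge1$, this gives $\lambda\le(C+1)\kappa\sqrt n$.
\end{proof}

Lower bounds of this kind for general polynomial time algorithms are derived in \cite{THZ} from a hardness conjecture. Theorem \ref{nuc} concerns semidefinite lifts only, but is unconditional.

\subsection{Remark on sparse matrices of rank one}
Oymak, Jalali, Fazel, Eldar and Hassibi \cite{OJFEH} showed that combinations of the $\ell_1$ and nuclear norms need of the order of $\min(k^2,n)$ measurements to recover $xx^{\top}$, where $x$ has $k$ nonzero entries of equal modulus. Up to logarithms, no function of polynomial size does better.

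\begin{coro}
Let $1\le k\le n$, and let $\Sigma$ be the set of matrices $xx^\top$ where $x\in\Rb^n$ has exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Let $F$ be a convex function on $\mathcal S^n$, finite on $\Sigma$, of semidefinite size at most $R$, with $R\ge2$. Then some $\Xc\in\Sigma$ satisfies
\[
1+\delta(F,\Xc)\ge c\,\min\Big(\frac{k^2}{(\log R)^2},\ \frac n{\log R}\Big).
\]
\end{coro}

\begin{proof}
Let $\nu$ be uniform on $\Sigma$ and let $s=\lceil16\log(R+1)\rceil$. The size $J$ of the intersection of two independent supports is hypergeometric. Comparison with the binomial law \cite{Hoeffding} gives $\Ex\,e^J\le e^{2k^2/n}$, whence $(\Ex J^j)^{1/j}\le C(k^2/n+j)$. By Khintchine's inequality for the random signs,
\[
\big(\Ex\langle x,x'\rangle^{2j}\big)^{1/j}\le\frac{2j}{k^2}\,(\Ex J^j)^{1/j}\le C\Big(\frac jn+\frac{j^2}{k^2}\Big).
\]
So \eqref{overlap} holds with $\omega=C(s/n+s^2/k^2)$. Let $\Xc$ maximize $F$ on $\Sigma$, and apply Theorem \ref{general} to $K=\{F\le F(\Xc)\}$. We must show that $1+\delta(F,\Xc)\ge c\lambda^2$, which is clear if $\lambda<6$. Otherwise, $H=\theta\,(P-\Xc)$ takes its values in $\Dc(F,\Xc)$ and satisfies $\Ex\langle G,H(G)\rangle\ge\lambda/2$ and $\|H\|_2\le4$. We conclude by \eqref{cs}.
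\end{proof}

\section{Conclusion and perspectives}

We have shown that, for fixed $D\ge3$ and $r\le n/2$, every convex function of polynomial semidefinite size needs $rn^{D/2}$ Gaussian measurements, up to logarithms, to recover a random symmetric {\em odeco} tensor of rank $r$. For even $D$, the square unfolding is thus essentially the best function of this kind.

Several questions remain. For odd $D$ we have proved a lower bound only. We do not know the best exponent of $\log R$; reducing the degree $4s^2$ in Theorem \ref{noise} to $O(s)$ would lower it for large $D$. Finally, our bounds do not cover semidefinite programs whose lift depends on the measurements, nor other measurement models such as tensor completion.

\end{document}
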